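# Fully informed consensus among patient players: two existence theorems for finite signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether players who see only their neighbors' actions can pool all their information in equilibrium. Externalities are purely informational, and each player receives one finite signal about the parameter. Our first result assumes two actions and affiliated integer signals with full support. The gain from one action over the other must increase in the signals, never vanish, and have a sign determined by their sum. On every connected undirected network, sufficiently patient players then have a pure Nash equilibrium in which, after a bounded number of stages, all play the action that is optimal given all signals. Our second result allows arbitrary finite action and signal sets and any strongly connected directed network. It assumes that no signal by itself identifies an optimal action, and that the players receive suitable correlated signals that are unrelated to the parameter. Sufficiently patient players then reach a fully informed consensus in a sequential equilibrium, in polynomial expected time.

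*JEL classification:* C72; C73; D83; D85

## 1. Introduction

Two questions organize the study of social learning. Do people who watch each other come to agree? If they do, does their agreement reflect what they collectively know?

Rosenberg, Solan and Vieille (2009) gave a general answer to the first question. In a connected population of identical players, and in every equilibrium, each player eventually regards her neighbors' actions as optimal. Their theorem does not say how good these actions are. They point out that forward-looking players may distort their behavior to draw information out of others, but they do not determine how much information can be drawn out in this way.

Gale and Kariv (2003) raised the second question for networks: is the limit action the one that would be chosen if all signals were public? With coarse actions and myopic players it often is not. Positive answers have relied on actions that reveal beliefs (Arieli and Mueller-Frank, 2017), on large populations (Mossel, Sly and Tamuz, 2014, 2015), or on a symmetric two-player structure (Migrow, 2023).

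We show that patience can replace these conditions. We have two findings, both for finite signals received at the outset.

1. Consider the two-action problems defined by **A1–A2** below. They include the standard two-state model with binary signals, barring ties, and a dense family of other two-state models. On *every* connected undirected network, patient players have a pure Nash equilibrium that ends, surely and in bounded time, with everybody playing the full-information action. No messages or randomization are used.
2. Consider any finite problem in which no single signal identifies an optimal action. On *every* strongly connected directed network, patient players reach the same outcome in a sequential equilibrium, provided they receive suitable extrinsic signals.

It may seem that patient players could simply spell out their signals with their actions. This yields an approximate equilibrium, but in general not an equilibrium. A player who will obtain the information anyway prefers not to pay for her own message. A player who has become certain of the right action plays it forever, and nobody can reward or punish her for doing so. Her behavior then gives away information that was needed as a reward for others. In Section 4.2 these forces prevent any transmission of information in pure strategies, at every discount factor.

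Our constructions therefore control who becomes certain, and when this becomes visible. In the first, everybody copies the latest announcement, so that players who have become certain cannot be told apart from those who have not. In the second, nobody learns anything until a random stage, at which everybody learns everything.

Both results assert the existence of an equilibrium, and the required patience depends on the network. The conclusion cannot hold for all equilibria (Section 4.1).

Section 2 contains the model and the results. Section 3 relates them to earlier work. Section 4 gives two examples, and Section 5 the proofs.

## 2. Model and main results

### 2.1. Setup

The set $I$ of players is finite, with $N=|I|\ge2$. A parameter $\omega$ is drawn according to a common prior, and each player $i$ privately receives a signal $s^i$ from a finite set $S^i$. We write $S=\prod_iS^i$, and $p$ for the law of $s=(s^i)_{i\in I}$. Each element of $S^i$ has positive probability.

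At every stage $n\ge1$, the players simultaneously choose actions from a common finite set $A$. Player $i$ obtains $u(\omega,a^i_n)\in[0,1]$. Payoffs are discounted by $\delta<1$ and are not observed.

The network is a directed graph $G$ on $I$, without loops. An edge $i\to j$ means that $i$ sees the action of $j$ after each stage. We then call $j$ a *neighbor* of $i$, and $i$ an *observer* of $j$. The network is *connected* if there is a directed path from every player to every other. It is *undirected* if all observation is mutual.

### 2.2. Information and strategies

A strategy maps a player's signal, her past actions and those of her neighbors into a distribution over $A$. Put $u(s,a)=\mathbf E[u(\omega,a)\mid s]$, and define the *loss*
$$\ell(s,a)=\max_{a'\in A}u(s,a')-u(s,a)\in[0,1].$$
Maximizing one's payoff amounts to minimizing $\mathbf E\sum_n\delta^{n-1}\ell(s,a^i_n)$.

**Definition 2.1.** A strategy profile *aggregates information by stage* $\tau$ if, almost surely, there is an action $a$ with $\ell(s,a)=0$ such that $a^i_n=a$ for every $i\in I$ and every $n\ge\tau$.

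For our second result only, we extend the game by an *autonomous device* (Forges, 1986). Before each stage, the device sends each player a private signal from a finite set. These signals may be correlated across players and stages, but they are independent of $(\omega,s)$. The device receives no reports and does not see the play. In the definition of sequential equilibrium, consistency refers to convergence history by history.

### 2.3. Main results

For the first result let $A=\{0,1\}$, and put $D(s)=u(s,1)-u(s,0)$. We assume:

- **A1.** Each $S^i$ is a finite interval of integers. The law $p$ has full support on $S$ and is affiliated: $p(s\vee s')\,p(s\wedge s')\ge p(s)\,p(s')$ for all $s,s'$.
- **A2.** $D$ is strictly increasing in each signal. There is an integer $k$ such that $D(s)>0$ if $\sum_is^i\ge k$, and $D(s)<0$ otherwise.

The sets $S^i$ may differ across players, and may be singletons.

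**Theorem 2.2.** *Let $G$ be undirected and connected, and assume* **A1–A2**. *There are a pure profile $\sigma$, an integer $\tau$ and $\delta_0<1$ such that*

**P1.** *$\sigma$ aggregates information by stage $\tau$.*

**P2.** *$\sigma$ is a Nash equilibrium for every $\delta\in[\delta_0,1)$.*

In particular, each player's normalized payoff is within $\tau(1-\delta)$ of the full-information payoff.

The equilibrium has two kinds of rounds. In an *announcement*, one player gives good or bad news about her signal by playing 1 or 0. Everybody copies that action for a while. Good news can only make a player certain that 1 is optimal, and bad news that 0 is. Players who become certain are therefore content to copy, and reveal nothing. The lengths of the copying periods make the speaker truthful. Her position in the network is chosen so that an informed player who relays the wrong news loses access to a signal she needs. In a *roll call*, the players find out whether one of them is already certain.

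Deviations are deterred by threats to withhold information. We do not claim that these threats are sequentially rational.

The second result imposes neither **A1–A2** nor mutual observation. Let
$$v=\min_{i\in I}\ \min_{s^i\in S^i}\ \min_{a\in A}\ \mathbf E[\ell(s,a)\mid s^i].$$
Thus $v>0$ means that no player can name, from her signal alone, an action that is surely optimal given all signals. In that case $m:=|A|\ge2$. Let $b$ and $z$ be the least positive integers with $m^b\ge\max_i|S^i|$ and $m^z\ge1200\,mN^2/v^2$, and set
$$C=(2m+3)N^2b+2Nz.$$

**Theorem 2.3.** *Let $G$ be connected and assume $v>0$. If $1-\delta\le v/(34C)$, there are an autonomous device and a sequential equilibrium of the extended game that aggregates information by a random stage $\tau$, with $\mathbf E[\tau]\le C+1$.*

The device depends on $\delta$. The players broadcast their signals in encrypted form, and the device later releases the keys. A deviation from the waiting procedure is likely to make everybody miss the release, and it does so without being detected. No player has to choose to punish.

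We do not know whether every finite problem admits full aggregation, on every connected network, without a device.

## 3. Applications and related literature

### 3.1. Social networks

Let there be two parameters, each with its own strictly optimal action, and conditionally independent signals. Suppose that the log-likelihood ratio of $s^i$ is $c^i+\eta s^i$, with a common $\eta>0$. Then **A1** holds, and so does **A2** for all but finitely many priors. This covers the binary signals of Bikhchandani, Hirshleifer and Welch (1992). It also covers players who privately see different numbers of such signals.

Every conditionally independent two-state model can be approximated by one of this form, in the weak topology on distributions of private beliefs. One shrinks beliefs slightly toward the prior, splits them between adjacent points of a fine log-odds grid, and gives each grid point a little mass. Since $\delta_0$ depends on the grid, this does not yield a result for continuous signals.

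Mossel, Sly and Tamuz (2015) assume two states and atomless private beliefs. They show that every equilibrium learns the state with high probability on large *egalitarian* networks. They also construct equilibria that fail to learn on an undirected "mad king" network, and on a directed network modeled on the royal family of Bala and Goyal (1998).

Our quantifiers are different: we fix the network, let the players be patient, and select an equilibrium. In exchange we obtain exact aggregation at every population size. Theorem 2.2 applies to the mad king network, and Theorem 2.3 to both networks.

Migrow (2023) studies two forward-looking players with continuous signals. Under a symmetry assumption, myopic play is an equilibrium and aggregates information. In his asymmetric infinite-horizon setting, myopic play is not an equilibrium.

### 3.2. Strategic exchange of information

The closest work on costly communication through actions is Rosenberg, Solan and Vieille (2013). Two players observe each other, and each cares about her own state. The two states, together with the signals about them, are independent. Under an interim condition analogous to $v>0$, almost all information can be exchanged in sequential equilibrium as $\delta\to1$. They identify the reluctance to disclose last, and overcome it by an open-ended exchange. Here many players care about one parameter, monitoring is local, and aggregation is completed in finite time.

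The random release stage in Theorem 2.3, signalled by a hidden indicator, comes from rational secret sharing (Halpern and Teague, 2004; Kol and Naor, 2008; Fuchsbauer, Katz and Naccache, 2010). Our setting adds three difficulties. No dealer knows the secret, each symbol has a privately known cost, and a deviator can imitate anyone who learns the answer. Keeping deviations undetectable in order to obtain sequential rationality is a familiar idea in games with private monitoring (Sekiguchi, 1997).

### 3.3. Getting to agreement

Geanakoplos and Polemarchakis (1982) showed that an exchange of posteriors may end in an agreement that differs from the pooled posterior. The familiar obstruction is a parity structure, as in Section 4.2. Theorem 2.3 covers arbitrary finite partitions. For finite decision problems with $v>0$, patience and extrinsic signals therefore remove every such obstruction.

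## 4. Examples

### 4.1. Patience is needed, and so is equilibrium selection

Let $\omega\in\{0,1\}$ with $\mathbf P(\omega=1)=1/10$. The payoff is 1 for matching $\omega$ and 0 otherwise. Signals are binary, conditionally independent, and correct with probability $2/3$.

After either signal, action 0 is strictly better. Myopic players therefore play 0 forever, and are wrong with probability $1/10$ on every network. Playing 0 forever remains a Nash equilibrium for every $\delta$.

The pooled odds of $\omega=1$ are $2^{2\sum_is^i-N}/9$, which never equal 1. Theorem 2.2 applies, and so does Theorem 2.3 when $N\ge6$. In the resulting equilibria, the probability of a wrong consensus decreases exponentially in $N$.

### 4.2. Patience alone does not give pure equilibria that aggregate

Two players observe each other, and their signals are independent fair bits. Action 0 pays $2/3$. Action 1 pays 1 if the bits differ, and 0 otherwise. Here **A1** holds and **A2** fails. We claim that for every $\delta\in(0,1)$, the play of a pure equilibrium does not depend on the signals.

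Otherwise, let $n$ be the first stage at which some action depends on a signal, say that of player 1. Player 2 then knows both bits, and plays optimally at stage $n+1$. Let the type of player 1 who should play 1 at stage $n$ play 0 instead. She gains $1/6$ at that stage.

She loses nothing later. If player 2's action at stage $n$ reveals his bit, this is clear. If not, she is uninformed at stage $n+1$ whether or not she deviated, and his action at that stage reveals his bit in either case. The deviation is therefore profitable.

In this example $v=1/6$, so Theorem 2.3 applies.

## 5. Proofs

### 5.1. Proof of Theorem 2.2

Let $f(s)\in\{0,1\}$ be the optimal action at $s$. A *box* is a set $X=\prod_iX^i\subseteq S$, where $X^i=\{\underline s^i,\dots,\bar s^i\}$. Put
$$w^i=\bar s^i-\underline s^i,\qquad \alpha=k-\sum_i\underline s^i,\qquad\beta=\sum_i\bar s^i-k+1,$$
so that $\alpha+\beta=\sum_iw^i+1$. We use the following terms.

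- Player $i$ is *informed* in $X$ if $w^i>0$.
- $X$ is *settled* if $f$ is constant on it. It is unsettled if and only if $\alpha,\beta\ge1$.
- A signal $x\in X^i$ is *$a$-decisive* in $X$ if $f=a$ on $\{s\in X:s^i=x\}$. It is 1-decisive if and only if $x-\underline s^i\ge\alpha$, and 0-decisive if and only if $\bar s^i-x\ge\beta$.
- $X$ is *neutral* if no signal is decisive in it.

We begin with four lemmas.

**Lemma 5.1.** *Let $X$ be neutral. Then at least three players are informed. Let $j$ be one of them, and set*
$$X_0=\{s\in X:s^j=\underline s^j\},\qquad X_1=\{s\in X:s^j>\underline s^j\}.$$
*No signal is $(1-a)$-decisive in $X_a$. No signal of a player $i\ne j$ is decisive in both $X_0$ and $X_1$.*

**Proof.** Neutrality gives $w^i\le\min(\alpha,\beta)-1$ for all $i$. Hence $\sum_iw^i\ge2\max_iw^i+1$, which requires three informed players.

The pair $(\alpha,\beta)$ becomes $(\alpha,\beta-w^j)$ in $X_0$ and $(\alpha-1,\beta)$ in $X_1$, and no $w^i$ increases. This gives the second claim.

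A signal $x$ of $i$ that is decisive in both boxes would therefore satisfy $x-\underline s^i\ge\alpha-1$ and $\bar s^i-x\ge\beta-w^j$. Adding these gives $w^i+w^j\ge\sum_rw^r$, contrary to the first claim. □

**Lemma 5.2.** *Let $x\in X^i$ be non-decisive in a box $X$, and let $r\ne i$ be informed. There are two profiles in $X$, both with $s^i=x$, that differ only in coordinate $r$ and have different values of $f$.*

**Proof.** Since $x$ is non-decisive, the integer $e=k-x-\sum_{j\ne i}\underline s^j$ lies between 1 and $\sum_{j\ne i}w^j$. Start from $(x,\underline s^{-i})$. We can distribute $e-1$ unit increments among the players other than $i$, staying in $X$ and giving at most $w^r-1$ to $r$. The resulting profile has $f=0$. One more increment to $r$ gives $f=1$. □

**Lemma 5.3.** *Let $P\subseteq I$ with $|P|\ge3$. There is $j\in P$ such that, for every $i\in P\setminus\{j\}$, the component of $j$ in $G-i$ contains a member of $P\setminus\{i,j\}$.*

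**Proof.** Link two members of $P$ if they are joined in $G$ by a path with no interior vertex in $P$. This defines a connected graph on at least three vertices, so some $j$ has two links. Given $i$, one of them leads to a player other than $i$, along a path that avoids $i$. □

In the setting of Lemma 5.1, write $g_x(a)=\mathbf E[\ell(s,a)\mid s\in X,\ s^j=x]$.

**Lemma 5.4.** *For every $B>0$ there are integers $L_0,L_1\ge3N$ such that*
$$L_{1-a}\,g_x(1-a)>L_a\,g_x(a)+B\qquad\text{for }a\in\{0,1\}\text{ and }x\in X^j_a.\tag{1}$$

**Proof.** Since $x$ is non-decisive, $g_x(0)$ and $g_x(1)$ are positive. Under affiliation, the expectation of a nondecreasing function conditional on a box is nondecreasing in the endpoints of the box (Milgrom and Weber, 1982, Theorem 5). Here $\ell(\cdot,0)=\max(D,0)$, $\ell(\cdot,1)=\max(-D,0)$, and $D$ is strictly increasing. So $g_x(0)$ is strictly increasing in $x$, and $g_x(1)$ is nonincreasing.

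Choose $L_1/L_0$ strictly between the values of $g_x(0)/g_x(1)$ at $\underline s^j$ and at $\underline s^j+1$. This gives (1) with $B=0$. Now multiply $L_0$ and $L_1$ by a large integer. □

#### The strategies

We attach a round to each box, by induction on the size of the box. Play starts with the round of $S$. In the round of a settled box, each player plays the value of $f$ forever. Any other round is finite and leads to a strictly smaller box. Let $T(X)$ be the greatest total length of the rounds leading from $X$ to a settled box.

**Roll call.** Suppose that $X$ is unsettled and has a 1-decisive signal. Let $K$ be the set of players $i$ such that $X^i$ contains such a signal. For $Q\subseteq K$, let $X(Q)$ be the box obtained by deleting the 1-decisive signals of the players in $Q$.

We first define a schedule, which depends only on $X$. At stage $q\ge1$ of the round, the players in a set $Z_q$ are scheduled to play 0, and the others to play 1. The sets $Z_q$ are defined together with sets $Q^i_q\subseteq K$, which satisfy
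$$Q^i_1=\{i\}\cap K,\qquad Q^i_{q+1}=Q^i_q\cup\bigcup_{j\in Z_q:\ i\to j}Q^j_q.$$

The *preferred action* of $i$ at stage $q$ is 0 if $Q^i_q=K$. Otherwise it is a fixed minimizer of
$$\mathbf E[\ell(s,a)\mid s\in X(Q^i_q),\ s^i=\underline s^i].$$
Let $Z_q$ consist of the players whose preferred action is 0, provided this choice enlarges at least one set $Q^i_q$. If it does not, add to $Z_q$ one player $j$ who has a neighbor $i$ with $Q^j_q\not\subseteq Q^i_q$. Such a player exists unless all the sets equal $K$, because $G$ is connected and their union is $K$.

The round ends as soon as all the sets equal $K$, which takes at most $N^2$ stages. The added player's own set does not grow at the stage at which she is added. Hence:
$$\text{if }Q^i_{q+1}\ne Q^i_q,\text{ then }i\text{ is scheduled to play her preferred action at stage }q.\tag{2}$$

The players behave as follows. A player whose signal is 1-decisive *leaves* at the start of the round, which means that she plays 1 forever. Any other player follows the schedule, and leaves as soon as she has seen a neighbor depart from it. A player who has not left after observing the last stage proceeds to the round of $X(K)$.

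If $X$ is unsettled and has a 0-decisive signal but no 1-decisive one, we use the symmetric round. The two actions are exchanged, and so are lowest and highest signals.

**Announcement.** Suppose that $X$ is neutral. Choose the *speaker* $j$ by applying Lemma 5.3 to the informed players. Define $X_0,X_1$ as in Lemma 5.1. Take $L_0,L_1$ from Lemma 5.4, with $B=N+\max_aT(X_a)$.

Let $d^i$ be the distance from $j$ to $i$. For $a\in\{0,1\}$, *schedule $a$* has stages $q=0,\dots,N+L_a-1$. It tells player $i$ to play 1 when $q<d^i$, and $a$ when $q\ge d^i$.

The speaker retains only the schedule $a$ with $s^j\in X^j_a$. Every other player starts with both. A player discards a schedule as soon as a neighbor's action contradicts it, and follows those she retains. This is well defined: the schedules agree on $i$'s actions before stage $d^i$, and by that stage she has discarded at least one.

A player who has no schedule left *withdraws*: from then on she plays 0 at even stages of the game and 1 at odd stages. A player who still retains schedule $a$ after observing its last stage proceeds to the round of $X_a$.

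This defines $\sigma$. A player's behavior after her own deviations is immaterial.

#### The play under σ

Suppose that $s\in X$ and that all players begin the round of $X$ together.

In an announcement, all follow the schedule $a$ with $s\in X_a$. Apart from her own signal, player $i$ knows exactly that $s\in X$ before stage $d^i$, and exactly that $s\in X_a$ from that stage on.

Consider a roll call for action 1. By induction on $q$, player $i$ has not left when stage $q$ begins if and only if $s\in X(Q^i_q)$. Indeed, she sees a departure at stage $q$ exactly when a neighbor in $Z_q$ has already left. As long as she has not left, her observations are the scheduled ones. So, apart from her own signal, she knows exactly that $s\in X(Q^i_q)$. At the end, either $s\in X(K)$ and nobody has left, or $f(s)=1$ and everybody has left.

This proves **P1**, with $\tau=T(S)+1$. It also shows that, for each box $X$ that is reached, all profiles in $X$ generate the same play before the round of $X$.

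Call a history of player $i$ on the path of $\sigma$ *conclusive* if $f$ is constant on the profiles compatible with it.

**Lemma 5.5.** *From a conclusive history on, $\sigma$ gives player $i$ zero loss.*

**Proof.** Later histories are conclusive as well, so it suffices to check her current action. The claim is clear in a settled box, and for a player who has left.

In an announcement, her history is not conclusive before stage $d^i$. From that stage on she plays $a$, and no signal is $(1-a)$-decisive in $X_a$.

In a roll call for action 1, suppose that she has not left and has signal $x$. She considers $(x,\underline s^{-i})$ possible, and $f=0$ there. If $Q^i_q\ne K$, she also considers it possible that another player has a 1-decisive signal. At a conclusive history we thus have $f=0$ and $Q^i_q=K$, and she plays 0. □

#### Incentives

Fix a player $i$ and a pure deviation. It suffices to compare continuation losses at each on-path history $h$ at which she first deviates. By Lemma 5.5 we may assume that $h$ is not conclusive. There are finitely many such histories, and conforming costs at most $\tau$ at each of them.

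Call her continuation *blind* if two profiles compatible with $h$, with different values of $f$, give her the same observations forever. At every stage she is then wrong at one of the two. Her continuation loss is therefore at least
$$\frac{\min_sp(s)|D(s)|}{1-\delta},$$
which exceeds $\tau$ for $\delta$ close to 1. Let $x$ be her signal. We distinguish four cases.

*Case 1: she deviates at stage $q$ of a roll call, say for action 1.* All her neighbors play 1 forever from the next stage. She therefore has the same observations at all profiles in
$$Y=\{s\in X(Q^i_{q+1}):s^i=x\}.$$
Her continuation is blind unless $f$ is constant on $Y$, so suppose that it is.

As in Lemma 5.5, $f=0$ on $Y$ and $Q^i_{q+1}=K$. Since $h$ is not conclusive, $Q^i_q\ne K$, so $K$ contains a player $r\ne i$. We must have $x=\underline s^i$. Otherwise, giving $r$ the signal $\underline s^r+\alpha-1$ and the remaining players their lowest signals would produce a profile in $Y$ with $f=1$.

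By (2), her scheduled action thus minimizes her current expected loss at $h$. If she conforms, her next history is conclusive, whether or not she sees a departure. She then has no further loss, so conforming is optimal.

*Case 2: she deviates at a stage $q\ne d^i$ of an announcement.* Her actions in the round contradict both schedules, so all her neighbors withdraw. She learns at most which of $X_0,X_1$ contains $s$. If $q>d^i$, she knew this already. If $q<d^i$, then $x$ is non-decisive in one of the two boxes by Lemma 5.1. Either way her continuation is blind.

In the remaining cases she deviates at stage $d^i$. She knows that $s\in X_a$, and plays $a'=1-a$.

Suppose that $i\ne j$, and let $J$ be the component of $j$ in $G-i$. It contains a neighbor of $i$ at distance $d^i-1$ from $j$. That neighbor retains only schedule $a$, so he withdraws. A withdrawn player contradicts both schedules within three stages, because a schedule changes a player's action at most once. Withdrawal therefore spreads through $J$ in at most three stages per edge. Since $L_0,L_1\ge3N$, we obtain:
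$$\text{whatever }i\text{ does later, every member of }J\text{ withdraws before starting another round.}\tag{3}$$

*Case 3: $i\ne j$, and $i$ is informed in $X$.* By the choice of the speaker, $J$ contains an informed player $r\ne j$. By (3), the play does not depend on which signal in $X^r$ player $r$ holds. Lemma 5.2, applied to $X_a$, shows that the continuation is blind.

*Case 4: $i=j$, or $i$ is not informed in $X$.* Consider the play while $i$ follows schedule $a'$. If $i=j$, everybody follows that schedule. If $i\ne j$, the players in $J$ withdraw. Those in the other components of $G-i$ see exactly schedule $a'$, and follow it. In both situations, the play is the same at all profiles compatible with $h$.

If $i$ departs from schedule $a'$ before completing it, she has contradicted both schedules. All her neighbors withdraw, and her continuation is blind. If she completes it, her continuation loss is at least
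$$\delta^{N+L_{a'}}L_{a'}\,\mathbf E[\ell(s,a')\mid h].$$
Conforming costs at most
$$N+L_a\,\mathbf E[\ell(s,a)\mid h]+T(X_a).$$
The function $\mathbf E[\ell(s,\cdot)\mid h]$ equals $g_x$ if $i=j$. If $i$ is not informed, it is an average of the functions $g_y$, $y\in X^j_a$. By (1), the first bound exceeds the second for all $\delta$ close to 1.

We have imposed finitely many conditions on $\delta$, each satisfied near 1. This proves **P2**. □

### 5.2. Proof of Theorem 2.3

Identify $A$ with $\mathbf Z/m\mathbf Z$, and each $S^i$ with a subset of $A^b$. A signal profile is then a word of length $R=Nb$, and words are added letter by letter. Put
$$n_1=NR,\qquad n_2=2mn_1,\qquad\Lambda=R+z,\qquad H=\lceil16C/v\rceil.$$
Then $C=n_1+n_2+2N\Lambda\le4mN\Lambda$. Also $C\le H\le17C/v$, and therefore $\delta^H\ge1/2$.

Fix a neighbor $\pi(j)$ of each player $j$. Fix a map $a^*:A^R\to A$ with $\ell(s,a^*(s))=0$ whenever $p(s)>0$.

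#### The device and the script

All random draws below are independent.

**Phase 1: encrypted broadcast.** There are $N$ rounds of $R$ stages. Before each round, player $j$ receives a uniform *pad* in $A^R$. She forms a word with one entry of $b$ letters for each player $o$:

- Her own entry is $s^j$.
- For $o\ne j$, the entry is zero in the first round. In later rounds it is entry $o$ of the word just played by a fixed neighbor on a shortest path from $j$ to $o$.

She plays this word plus her pad. Since distances are at most $N-1$, her last word is $s+\kappa^j$, where the *key* $\kappa^j$ depends only on the pads.

**Phase 2: equalizing costs.** This phase has $n_2$ stages. Their total weight is
$$W=\sum_{n=n_1+1}^{n_1+n_2}\delta^{n-1}\ge mn_1.$$
For $y\in A^{n_1}$, define
$$\mu_y(a)=\frac1m+\frac1W\sum_{n\le n_1}\delta^{n-1}\Big(\frac1m-1_{\{y_n=a\}}\Big).$$
This is a probability distribution on $A$ with full support, and
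$$\sum_{n\le n_1}\delta^{n-1}1_{\{y_n=a\}}+W\mu_y(a)\quad\text{does not depend on }y.\tag{4}$$

For each $j$ and each $y$, the device draws $x^j(y)\in A^{n_2}$ with independent letters of law $\mu_y$. It also draws a uniform $c^j\in A^{n_2}$. At the start of the phase, it gives the list $(x^j(y))_y$ to $j$, and the list $(c^j-x^j(y))_y$ to each observer of $j$.

Player $j$ plays $x^j(y^j)$, where $y^j$ is her actual Phase 1 sequence. Each observer adds $c^j-x^j(y^j)$ to the string he saw her play in Phase 2. This *check value* equals $c^j$ exactly when she played $x^j(y^j)$.

**Phase 3: waiting for the keys.** Time is divided into blocks $t=1,2,\dots$ of $\Lambda$ stages. The *record* of $j$ in block $t$ consists of her neighbors' check values and of the words they played in earlier blocks. Before the block she receives a uniformly random function $\Phi^j_t$ from the finite set of possible records to $A^\Lambda$. She plays its value at her record. Let $\xi^j_t$ denote the word she actually plays.

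The *nominal* records, and the nominal words $\bar\xi^j_t$, are those that arise if the check values are the $c^j$ and everybody follows these functions. The device can compute them without seeing the play.

After block $t$, the device tosses a hidden coin that succeeds with probability $1/(2N)$. On success it sets $M^j_t=(\kappa^j,0,\dots,0)$. On failure it draws $M^j_t$ uniformly among the words in $A^\Lambda$ that do not end in $z$ zeros. It sends $j$ the word
$$Y^j_t=M^j_t+\bar\xi^j_t+\bar\xi^{\pi(j)}_t.$$
Player $j$ computes $Y^j_t-\xi^j_t-\xi^{\pi(j)}_t$. If the result ends in $z$ zeros, she *stops*. She then subtracts its first $R$ letters from her last Phase 1 word, applies $a^*$, and plays that action forever.

Call this profile $\sigma$. Let $\nu$ be the last stage of the first successful block, so that $\mathbf E[\nu]=C$. Under $\sigma$, everybody stops after stage $\nu$ and plays $a^*(s)$. Thus $\sigma$ aggregates information by stage $\nu+1$.

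#### Incentives

**Lemma 5.6.** *Every history of player $j$ at which she has followed the script and has not stopped has positive probability under $\sigma$.*

**Proof.** Choose a signal profile compatible with $s^j$. Choose the neighbors' pads successively, so as to produce the Phase 1 words that she saw.

For each neighbor $r$, let $c^r$ be the check value that she computed, and choose $x^r$ so as to produce the list that she received. Then $x^r(y^r)$ is the string that she saw. Let $\Phi^r_t$ be constant, equal to the word that she saw in block $t$. An unfinished word or string is completed arbitrarily.

Finally, let all coins fail, and let $M^j_t$ be the word that she computed. This finite set of draws has positive probability, and it generates her history. □

**Lemma 5.7.** *Suppose that each player $j\ne i$ follows the script until she stops, and behaves arbitrarily afterwards. Then no strategy gives player $i$ a smaller expected discounted loss than she has under $\sigma$.*

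**Proof.** Condition throughout on $s^i$, and fix a pure strategy $\sigma'$ of player $i$. We work with the auxiliary play in which the other players ignore the stopping rule. It agrees with the true play until one of them stops.

Let $U$ consist of $i$'s pads, the Phase 1 words of the other players, and all the draws of Phases 2 and 3. These draws are the strings $x^j(y)$ and $c^j$, the functions, the coins, and the messages used after failures. Fresh pads make the other players' words uniform given the past. Hence $U$ is independent of $s$. The play through stage $\nu$ is a function of $U$.

*Step 1: Phase 1 is free.* Let $\sigma''$ follow $\sigma'$ in Phase 1, and the script afterwards. Under $\sigma''$ all records are nominal. Put
$$L^*=\mathbf E_{\sigma''}\sum_{n\le\nu}\delta^{n-1}\ell(s,a^i_n).$$
Since $U$ is independent of $s$, this number depends only on the expected discounted count of each action up to $\nu$. By (4), the contribution of Phases 1 and 2 does not depend on $i$'s behavior in Phase 1. In Phase 3 her actions are uniform and independent of the coins. So $L^*$ equals her loss under $\sigma$.

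Let $\theta$ be the first stage at which $\sigma'$ departs from $\sigma''$. Nobody stops before stage $\min(\theta,\nu)$ has been played. Fix $n$, and condition from now on on the event $\{\theta=n\le\nu\}$. Let $t_0$ be the block containing $n$, with $t_0=0$ if $n$ lies in Phase 2.

The expected number of stages from $n$ to $\nu$ is at most $n_2+2N\Lambda\le C$. It therefore suffices to prove that the true continuation loss of $\sigma'$ is at least $C$.

*Step 2: the deviation spreads.* Say that $j\ne i$ is *astray* in a block if her record there is not nominal. She is then astray in all later blocks.

The observers of $i$ are astray in block $t_0+1$. If $j$ is astray in block $t$, then $\xi^j_t$ and $\bar\xi^j_t$ are independent and uniform given the past. With probability $1-m^{-\Lambda}$ they differ, and her observers other than $i$ are then astray in block $t+1$.

Let $E$ be the event that no coin succeeds in blocks $t_0,\dots,t_0+N-1$, and that every $j\ne i$ is astray in block $t_0+N$. A union bound along a tree of shortest paths to $i$ gives
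$$\mathbf P(E)\ge1-\tfrac12-Nm^{-\Lambda}\ge\tfrac14.$$

*Step 3: on $E$, player $i$ learns nothing.* The conditioning event and $E$ are determined by $U$. On these events, so is her history through block $t_0+N-1$.

Consider a later block $t$, and condition on $s$ and on the entire past. The function $\Phi^i_t$, the words $\xi^j_t$ for $j\ne i$, and the nominal word $\bar\xi^{\pi(i)}_t$ are independent and uniform. Hence $Y^i_t$ is uniform and independent of everything else that she sees in the block, whatever $M^i_t$ is.

Given $E$, her whole history in the auxiliary play is therefore independent of $s$. Her expected loss at each stage, given $E$, is at least $v$.

*Step 4: on $E$, the others are unlikely to stop.* After a failed coin, $M^j_t$ is independent of the actual and nominal words of the block. So $j$ stops with probability at most $1/(m^z-1)\le2m^{-z}$. This covers the blocks up to $t_0+N-1$.

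In later blocks $j$ is astray. Then $\bar\xi^j_t$ is uniform and independent of the other terms in the word she computes, so she stops with probability $m^{-z}$.

At most $H/\Lambda+1\le70mN/v$ blocks end during stages $n,\dots,n+H-1$. The probability that $E$ occurs and some $j\ne i$ stops during these stages is thus at most
$$140\,mN^2m^{-z}/v\le v/8.$$

Losses lie in $[0,1]$. By Steps 2–4, each of these $H$ stages has a true expected loss of at least $v/4-v/8$. The continuation loss is therefore at least $\delta^HHv/8\ge C$. □

It remains to specify behavior off the path. Let $O^j$ be the set of histories of $j$ that have positive probability under $\sigma$. For small $\varepsilon>0$, restrict the strategies as follows:

- At a history in $O^j$, each non-prescribed action has probability exactly $\varepsilon$.
- At any other history, each action has probability at least $\varepsilon$.

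Represent a strategy by its realization plan, that is, by the products of its action probabilities along the player's histories. The restricted strategy sets are then convex and compact in the product topology. Payoffs are continuous, and affine in each player's plan. By the Fan–Glicksberg fixed point theorem, the restricted game has a Nash equilibrium.

Let $\varepsilon\to0$ along a sequence for which strategies and beliefs converge at every history. The limit is a consistent assessment. Its profile $\sigma^*$ agrees with $\sigma$ on the sets $O^j$, so it induces the same play.

Every successor of a history outside $O^j$ is also outside $O^j$. In the restricted equilibrium, $j$'s continuation at such a history is therefore optimal among all continuations that give every action probability at least $\varepsilon$. By continuity, her limit continuation is optimal.

Finally, by Lemma 5.6, each player follows the script under $\sigma^*$ until she stops, whatever the others do. By Lemma 5.7, $\sigma^*$ is a Nash equilibrium. Hence $j$'s strategy is also optimal at every history in $O^j$, and the assessment is a sequential equilibrium. □
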